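# Kernel absolute summability is only sufficient for RKHS stability even when the kernel is rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) of impulse responses can be BIBO stable although its kernel is not absolutely summable. The known counterexamples join infinitely many blocks of growing size. This paper considers kernels with a rational generating function, which are described by finitely many numbers. For them, stability is shown to be equivalent to continuity of the generating function on the closed bidisk. Its distance from absolute summability is then determined exactly, in terms of an integer read from the denominator. If this integer is at most two, the two properties coincide. If it is $m\ge3$, stability forces the entries of the kernel into $\ell_p$ for every $p>(4m-1)/(3m+2)$. An explicit kernel built from a band-pass Butterworth filter shows that the endpoint fails, even after any change to an equivalent Hilbert norm. In particular, there are stable rational kernels that are not absolutely summable, and Littlewood's exponent $4/3$ is already optimal among rational kernels.

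## 1. Introduction

Regularized system identification searches for an unknown impulse response in an RKHS [7, 12]. Prior knowledge of BIBO stability is encoded by taking a stable RKHS, that is, one contained in $\ell_1$. This happens exactly when the kernel maps $\ell_\infty$ into $\ell_1$ [6], a condition that is hard to check directly. Absolute summability of the kernel is the usual substitute.

Bisiacco and Pillonetto [2] proved that the substitute is strictly stronger. Their counterexample is block diagonal, with blocks that list all sign vectors of increasing length. They later transferred it to continuous time [4] and placed the stable kernels strictly between the absolutely summable and the finite-trace ones [3]. For arbitrary kernels, classical tools measure the gap. By Littlewood's inequality [11], the entries of a stable kernel lie in $\ell_{4/3}$. Blocks $I+H/\sqrt n$, with $H$ a symmetric Hadamard matrix of order $n$, show that no smaller exponent works.

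Kernels used in practice look very different. The stable spline, TC and DC kernels [7, 12] all have rational generating functions. So do the kernels obtained by giving geometric weights to Laguerre or Kautz functions. One may therefore suspect that the phenomenon in [2] needs infinitely many free choices and disappears in the rational class.

This paper shows that it persists, with the same optimal exponent $4/3$. We first obtain an exact frequency-domain stability test for rational kernels. We then determine how much summability stability enforces, and construct closed-form kernels at which this bound is sharp. Their RKHSs admit no absolutely summable kernel at all, rational or not.

The closest work outside kernel methods concerns two-dimensional filters whose denominator vanishes on the torus, following Goodman [10]. Dautov [9] studied the link between continuity of such a rational function and absolute summability of its coefficients. Tsikh [16] proved that Hölder exponent $1/2$ on the closed bidisk suffices for summability and that no smaller exponent does. Those statements involve neither positive semidefiniteness nor maps from $\ell_\infty$ to $\ell_1$. Our test shows that, for kernels, the property that continuity does characterize is RKHS stability. We use the local theory of stable polynomials of Bickel, Knese, Pascoe and Sola [1]. The loss of summability comes from dispersion, a mechanism known for difference schemes [15]; see [5] for a recent use in two-dimensional systems.

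Section 2 states the problem and Section 3 collects facts on rational functions. The stability test is derived in Section 4 and the summability bound in Section 5. Section 6 introduces the Butterworth kernels, which give the matching counterexamples in Section 7.

## 2. Problem statement

A kernel is a real, symmetric, positive semidefinite matrix $K=(K_{jk})_{j,k\ge0}$. Its RKHS is denoted by $\mathcal H$, and $K$ is *stable* if $\mathcal H\subset\ell_1$. We write $K\in\ell_p$ if $\sum_{j,k}|K_{jk}|^p<\infty$.

**Theorem 2.1** (RKHS stability [6]). *$K$ is stable if and only if $Ku\in\ell_1$ for all $u\in\ell_\infty$. In particular, $K\in\ell_1$ implies stability.*

Let $\mathbb D$ be the open unit disk and $\mathbb T$ the unit circle. The kernel is *rational* if, near the origin,
$$
G(z,w):=\sum_{j,k\ge0}K_{jk}z^jw^k=\frac{P(z,w)}{Q(z,w)},
$$
where $P,Q$ are coprime real polynomials and $Q(0,0)=1$. Then $Q$ is symmetric, and $P,Q$ have finitely many common zeros. The *variance* is
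$$
v(z)=P(z,\bar z)/Q(z,\bar z).
$$
When $K$ is the covariance of a random impulse response, $v$ is the variance of its transfer function.

Call $K$ *admissible* if $Q$ has no zeros in $\mathbb D^2$ and $q(\theta):=Q(e^{i\theta},e^{-i\theta})$ is not identically zero. Every stable rational kernel will turn out to be admissible. In this case $Q(z,\bar z)>0$ on $\mathbb D$, so $q\ge0$ and its zeros have even order. Let
$$
Z=\{e^{i\theta}:q(\theta)=0\}.
$$
The *index* of $K$ is half the largest order of a zero of $q$, or $0$ if $Z$ is empty. It is at most the degree of $Q$ in either variable.

Our problem is to decide which rational kernels are stable and to find, for each index, all $p\ge1$ for which stability implies $K\in\ell_p$.

We will work with a feature map in the frequency domain. Let $e_j\in\mathcal H$ be the $j$-th kernel section, and let $[\cdot,\cdot]$ be the bilinear extension of the inner product to the complexification of $\mathcal H$. Put $F(z)=\sum_je_jz^j$. Since $\|e_j\|^2=K_{jj}$, this series converges in $\mathbb D$ if $Q$ has no zeros in $\mathbb D^2$. It also converges there for every stable kernel. For $g\in\mathcal H$,
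$$
G(z,w)=[F(z),F(w)],\qquad v(z)=\|F(z)\|^2,\qquad \hat g(z):=\sum_jg_jz^j=[F(z),g]. \tag{2.1}
$$

Throughout, $D=z\,\partial/\partial z$. Positive constants $c,C$ may depend on the kernel and change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 3. Some properties of rational functions

The facts in this section are known, and short proofs are included for convenience. Part (i) below is a rough form of Spijker's lemma [13].

**Lemma 3.1.**

(i) *Let $h$ be a rational function of degree at most $d$, without poles on an arc $I$ of a circle $z=re^{i\theta}$. Then $\int_I|Dh|\,d\theta\le C_d\sup_I|h|$.*

(ii) *Let $\Delta$ be a bidisk of radius $\rho\le1$ centered at a point of $\overline{\mathbb D}^2$, with $\sup_\Delta|Q|\le C_0\inf_\Delta|Q|$. Then $\sup_\Delta|P/Q|\le CC_0\sup_{\Delta\cap\mathbb D^2}|P/Q|$, where $C$ depends only on $\deg P$.*

(iii) *For $h$ in a fixed finite-dimensional space of entire functions and $0<\ell\le1$, one has $|h'(0)|\le C\ell^{-1}\max_{[0,\ell]}|h|$.*

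*Proof.* (i) On the circle, $\operatorname{Re}h$ and $\operatorname{Im}h$ are quotients of trigonometric polynomials of degree at most $d$. Each is constant or takes every value at most $2d$ times, which bounds its total variation.

(ii) The set $\Delta\cap\mathbb D^2$ contains a bidisk of radius $\rho/2$ whose concentric triple contains $\Delta$. The supremum of a polynomial of fixed degree grows by a bounded factor under tripling.

(iii) Choose a basis $h_k(t)=t^{n_k}+\dots$ with distinct orders $n_k$ at $0$. The functions $\ell^{-n_k}h_k(\ell t)$ depend continuously on $\ell\in[0,1]$ in $C^1[0,1]$. They are linearly independent for each $\ell$, including $\ell=0$. Compactness gives the claim. ∎

The next lemma is a weak form of the Puiseux factorization theorem of [1].

**Lemma 3.2.** *Suppose that $Q$ has no zeros in $\mathbb D^2$ and that $P/Q$ is bounded there. Then $Q$ has finitely many zeros in $\overline{\mathbb D}^2$. Near a zero $(\zeta,\zeta')\in\mathbb T^2$,*
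$$
Q(\zeta e^{i\theta},\zeta'e^{i\varphi})=E(\theta,\varphi)\prod_{l=1}^M\big(\varphi+\psi_l(\theta)\big), \tag{3.1}
$$
*where $E$ is holomorphic and nonzero, and the $\psi_l$ are convergent Puiseux series with*
$$
\psi_l(0)=0,\qquad \psi_l'(\theta)=\lambda_l+O(|\theta|),\quad\lambda_l>0,\qquad \operatorname{Im}\psi_l(\theta)\ge0\ \text{ if }\operatorname{Im}\theta\ge0 .
$$

*Proof.* By boundedness, every zero of $Q$ in $\overline{\mathbb D}^2$ is a zero of $P$, so there are finitely many. In particular, neither $Q(\zeta,\cdot)$ nor $Q(\cdot,\zeta')$ vanishes identically. The Weierstrass and Puiseux theorems then give (3.1) with $\psi_l(0)=0$ and $\psi_l\not\equiv0$. Since $Q\neq0$ on $\mathbb D^2$, every determination of $\psi_l$ has nonnegative imaginary part when $\operatorname{Im}\theta\ge0$.

Let $a\theta^\gamma$ be the leading term of $\psi_l$. Then $\operatorname{Im}(ae^{i\gamma\alpha})\ge0$ for all $\alpha\in[0,\pi]+2\pi\mathbb Z$. If $\gamma$ is not an integer, the numbers $e^{2\pi i\gamma n}$ sum to zero over a period. All these inequalities are then equalities, which is impossible. So $\gamma$ is an integer, and the inequalities force $\gamma=1$ and $a>0$.

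If there is a next term $a'\theta^{\gamma'}$, then $\operatorname{Im}(a'e^{i\gamma'\alpha})\ge0$ for $\alpha\in\pi\mathbb Z$, because the leading term is real on the real axis. For noninteger $\gamma'$, the same argument makes both $a'$ and $a'e^{i\pi\gamma'}$ real, which is impossible. Hence $\gamma'\ge2$. ∎

## 4. A frequency-domain stability test

Consider the following condition:
$$
K\text{ is admissible, and}\quad \lim_{r\uparrow1}v(r\zeta)=\lim_{\theta\to0}v(\zeta e^{i\theta})<\infty\quad\text{for every }\zeta\in Z. \tag{4.1}
$$
Once admissibility is checked, it involves only finitely many limits of rational functions of one variable.

For an admissible kernel of index at most $m$, where $m\ge1$, define
$$
x(z)=\min\{1,\operatorname{dist}(z,Z)\},\qquad R(z)=x(z)^{2m}+1-|z|,
$$
with $x\equiv1$ if $Z$ is empty. Note that $R\le2x$. On $\mathbb T$ one has $Q(z,\bar z)\ge cx(z)^{2m}$. Both sides are Lipschitz on $\overline{\mathbb D}$, so
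$$
Q(z,\bar z)+(1-|z|)\ge cR(z),\qquad z\in\mathbb D. \tag{4.2}
$$

**Lemma 4.1.** *Under (4.1), $F$ is bounded, and for each $\zeta\in Z$ there is a vector $F(\zeta)$ with $\|F(z)-F(\zeta)\|\le C|z-\zeta|$ on $\mathbb D$.*

*Proof.* We will use twice the following maximum principle. Let $Y$ be a vector-valued holomorphic function on $\mathbb D$ with $\|Y\|\le Cx^{-\nu}$ for some positive integer $\nu$. If $\|Y\|$ extends continuously to $\overline{\mathbb D}\setminus Z$ and is bounded on $\mathbb T\setminus Z$, then $Y$ is bounded. To see this, multiply $Y$ by
$$
\prod_{\zeta\in Z}\Big(\frac{\zeta-z}{(1+\varepsilon)\zeta-z}\Big)^{\nu+1},
$$
which has modulus at most one. Apply the ordinary maximum principle and let $\varepsilon\downarrow0$.

A polynomial $h$ of degree at most $d$ without zeros in $\mathbb D$ satisfies $|h(z)|\ge(1-|z|)^d|h(0)|$. Applied in each variable, this gives $Q(z,\bar z)\ge(1-|z|)^{2d}$ for some $d$. Together with (4.2), it bounds $v$ by a power of $1/x$. By (4.1), $v$ is bounded on $\mathbb T\setminus Z$. Hence $F$ is bounded, and so is $G$.

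For each $w\in\mathbb D$, the bounded rational function $G(\cdot,w)$ has a limit at $\zeta$. The vectors $F(w)$ span a dense subspace, so $F(z)$ has a weak limit $F(\zeta)$ as $z\to\zeta$. The function
$$
a_\zeta(w):=[F(\zeta),F(w)]=P(\zeta,w)/Q(\zeta,w)
$$
is rational and bounded on $\mathbb D$, so it has no poles in $\overline{\mathbb D}$. Moreover $a_\zeta(\bar\zeta)=\|F(\zeta)\|^2$.

We identify this number by looking at lowest homogeneous parts, as is done for nontangential limits in [1]. In the coordinates (3.1) at $(\zeta,\bar\zeta)$, the lowest homogeneous part of $Q$ is $Q_M=E(0,0)\prod_l(\varphi+\lambda_l\theta)$. Since $G$ is bounded, $P$ has no terms of degree below $M$, and its part $P_M$ of degree $M$ satisfies $|P_M/Q_M|\le C$ for $\operatorname{Im}\theta,\operatorname{Im}\varphi>0$. This quotient is a rational function of $\theta/\varphi$, which ranges over a dense subset of $\mathbb C$. So it is a constant $\kappa$. Both $Q_M(0,1)$ and $Q_M(1,1)$ are nonzero. Approaching the origin along $\theta=0$ and along $\theta=\varphi$ therefore gives
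$$
\|F(\zeta)\|^2=\kappa=\lim_{r\uparrow1}v(r\zeta).
$$

Now
$$
\|F(z)-F(\zeta)\|^2=v(z)-2\operatorname{Re}a_{\bar\zeta}(z)+\kappa .
$$
The right side extends continuously to $\overline{\mathbb D}\setminus Z$. On $\mathbb T$ it is a nonnegative rational function, and by (4.1) it tends to $0$ at $\zeta$. It is therefore $O(|z-\zeta|^2)$ on $\mathbb T$. Apply the maximum principle to $Y(z)=(F(z)-F(\zeta))/(z-\zeta)$. ∎

**Lemma 4.2.** *Let $K$ satisfy (4.1) and have index at most $m$. There is a rational kernel $K^0$ with $K-K^0\in\ell_1$ and $K^0_{jk}=K_{jk}$ for $j,k\ge|Z|$, which has the following property in its own notation:*
$$
\text{it is admissible, of index at most } m,\text{ and }\ \|F(z)\|\le Cx(z)\text{ on }\mathbb D. \tag{4.3}
$$

*Proof.* Let $\Lambda_\zeta$ be the Lagrange polynomials for the nodes $Z$, and put $F^0=F-\sum_{\zeta}\Lambda_\zeta F(\zeta)$. The set $Z$ is closed under conjugation, so the Taylor coefficients of $F^0$ lie in $\mathcal H$. They equal $e_j$ for $j\ge|Z|$. Let $K^0$ be their Gram matrix.

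The difference $G-G^0$ is a polynomial plus $\sum_\zeta\big(\Lambda_\zeta(z)a_\zeta(w)+a_\zeta(z)\Lambda_\zeta(w)\big)$. Hence $K-K^0\in\ell_1$. The denominator of $G^0$ divides $Q(z,w)b(z)b(w)$, where $b$ has no zeros in $\overline{\mathbb D}$. So $K^0$ is admissible, its index is at most $m$, and $Z^0\subset Z$. Lemma 4.1 gives $\|F^0\|\le Cx\le Cx^0$. ∎

In the next lemma, positive semidefiniteness lets the single function $Q(z,\bar z)$ control all derivatives of the feature map.

**Lemma 4.3.** *Under (4.3), $F$ continues analytically across $\mathbb T\setminus Z$, and*
$$
\|D^nF(z)\|\le C_n\,x(z)R(z)^{-n},\qquad z\in\mathbb D,\ n\ge0. \tag{4.4}
$$

*Proof.* Let $\Delta$ be the bidisk of radius $c_1R(z)$ centered at $(z,\bar z)$, with $c_1$ small. By (4.2), either $\Delta\subset\mathbb D^2$ or $|Q|$ varies by at most a factor $3$ on $\Delta$. On $\Delta\cap\mathbb D^2$ we have $|G|\le Cx(z)^2$, since $R\le2x$. By Lemma 3.1(ii), the same bound holds on $\Delta$. Cauchy's estimate gives
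$$
\Big\|\frac{F^{(n)}(z)}{n!}\Big\|^2=\frac{\partial_z^n\partial_w^nG(z,\bar z)}{n!^2}\le\frac{Cx(z)^2}{(c_1R(z))^{2n}}.
$$
This implies (4.4). It also shows that the Taylor series of $F$ at $z$ has radius at least $c_1x(z)^{2m}$, which gives the continuation. ∎

We can now state the first main result.

**Theorem 4.4.** *For a rational kernel the following are equivalent.*

(a) *$K$ is stable.*

(b) *$G$ is holomorphic on $\mathbb D^2$ and extends continuously to $\overline{\mathbb D}^2$.*

(c) *$Q$ has no zeros in $\mathbb D^2$, and $v$ extends continuously to $\overline{\mathbb D}$.*

(d) *Condition (4.1) holds.*

*If these hold and the index is at most $m$, where $m\geq1$, then*
$$
\sum_{j\ge N}|g_j|\le CN^{-1/(2m)}\|g\|_{\mathcal H}\qquad\text{for all }g\in\mathcal H,\ N\ge1. \tag{4.5}
$$

*Proof.* (a)⇒(b). The inclusion $\mathcal H\subset\ell_1$ is bounded by the closed graph theorem. It is compact, because weakly convergent sequences in $\ell_1$ converge in norm. So $\sum_{j\ge N}|g_j|\to0$ uniformly on the unit ball of $\mathcal H$. The series for $F$ then converges uniformly on $\overline{\mathbb D}$, and (b) follows from (2.1).

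(b)⇒(c). Zeros of $Q$ are never isolated. As $QG=P$ on $\mathbb D^2$, a zero there would produce infinitely many common zeros of $P$ and $Q$. The continuity of $v$ is immediate.

(c)⇒(d). By (2.1), $G$ is bounded. Lemma 3.2 gives admissibility, and continuity gives the equality of the limits.

(d)⇒(4.5)⇒(a). Let $K[N]$ be the principal submatrix on $N\le j<2N$. We claim that its spectral norm satisfies
$$
\|K[N]\|\le CN^{-1-1/m}. \tag{4.6}
$$
By Lemma 4.2 we may assume (4.3). Let $r=e^{-1/N}$. Since $x\le R^{1/(2m)}$ and $R\ge1-|z|$, (4.4) gives $\|D^nF\|\le C_nN^{n-1/(2m)}$ on $|z|=r$ for $n\ge1$. Consider
$$
V(\theta,\varphi)=[D^2F(re^{i\theta}),D^2F(re^{i\varphi})]=\sum_{j,k}j^2k^2r^{j+k}K_{jk}e^{i(j\theta+k\varphi)}.
$$
For fixed $w$ with $|w|=r$, the function $z\mapsto[DF(z),D^2F(w)]$ is rational of bounded degree. Its modulus on $|z|=r$ is at most $CN^{3-1/m}$. By Lemma 3.1(i),
$$
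\sup_\varphi\int_0^{2\pi}|V(\theta,\varphi)|\,d\theta\le CN^{3-1/m}.
$$
Since $V$ is symmetric, Schur's test bounds the associated integral operator on $L^2$ by $CN^{3-1/m}$. The same bound holds for the matrix $(j^2k^2r^{j+k}K_{jk})$ on $\ell_2$. This proves (4.6).

The reproducing property gives $\sum_{N\le j<2N}g_j^2\le\|K[N]\|\,\|g\|_{\mathcal H}^2$. Apply the Cauchy–Schwarz inequality on each dyadic block and sum to obtain (4.5). ∎

## 5. The summability enforced by stability

In the two lemmas of this section we assume (4.3).

**Lemma 5.1.** *All zeros of $Q$ in $\overline{\mathbb D}^2$ lie in $Z\times Z$.*

*Proof.* Suppose $Q(z_0,w_0)=0$ with $z_0\notin Z$. By Lemma 4.3, $F$ is holomorphic on a disk $\Omega$ around $z_0$. The identity $Q(z,w)[F(z),F(w)]=P(z,w)$ persists on $\Omega\times\mathbb D$. By Lemma 3.2, $Q(\cdot,w_0)\not\equiv0$. Hurwitz's theorem then gives a zero of $Q(\cdot,w)$ in $\Omega$ for every $w\in\mathbb D$ near $w_0$. These are infinitely many common zeros of $P$ and $Q$, a contradiction. The second variable is symmetric. ∎

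Fix such a zero $(\zeta,\zeta')$. For large $N$ put $r=e^{-1/N}$, and use real coordinates $z=r\zeta e^{i\xi}$, $w=r\zeta'e^{i\eta}$. In (3.1) this means $\theta=\xi+i/N$ and $\varphi=\eta+i/N$.

Cover the punctured $(\xi,\eta)$-plane by the interiors of finitely many closed convex sectors. Choose them so that, away from the origin, each meets at most one of the distinct lines $\eta+\lambda_l\xi=0$. Attach to each sector the number $\lambda=\lambda_l$ of that line, or any $\lambda_l$ if there is none.

A *cell of size $\delta$* is the part of a sector where $\delta/2\le|(\xi,\eta)|\le2\delta$. We require $N^{-1/2}\le\delta\le\delta_0$, with $\delta_0$ a small constant. The next lemma says that differentiating along the line of the cell costs only a factor $N\delta$, rather than $N$.

**Lemma 5.2.** *On a cell of size $\delta$, put $\rho=\delta^{2m}+1/N$ and $X=\partial_\xi-\lambda\partial_\eta$. Then, for $n=1,2$,*
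$$
|D^nG|\le C\delta^2\rho^{-n},\qquad |XD^nG|\le C(N\delta)\,\delta^2\rho^{-n}.
$$

*Proof.* We prove the first bound on the larger annulus $\delta/4\le|(\xi,\eta)|\le4\delta$. There $x(z),x(w)\le C\delta$, by Lemma 5.1 and $1/N\le\delta^2$. Fix a small $\varepsilon>0$, and take $\delta_0$ small in terms of $\varepsilon$.

If $|\xi|\ge\varepsilon\delta$, then $R(z)\ge c\rho$, and (4.4) applies to $D^nG=[D^nF(z),F(w)]$. If $|\xi|<\varepsilon\delta$, every factor $\varphi+\psi_l(\theta)$ has modulus $\asymp\delta$ on a bidisk of radius $c\delta$ around $(z,w)$. Lemma 3.1(ii) gives $|G|\le C\delta^2$ on that bidisk. Cauchy's estimate yields $|D^nG|\le C\delta^{2-n}\le C\delta^2\rho^{-n}$.

For the second bound, start at a point of the cell and move along the segment $(\xi+t,\eta-\lambda t)$, where $0\le t\le\ell:=c_1/(N\delta)$. Since $\ell\le c_1\delta$, for small $c_1$ this segment stays in the larger annulus and at distance at least $c\delta$ from the lines with $\lambda_l\ne\lambda$. Along it,
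$$
\frac{XQ}{Q}=O(1)+\sum_l\frac{\psi_l'(\theta)-\lambda}{\varphi+\psi_l(\theta)}.
$$
If $\lambda_l=\lambda$, the numerator is $O(\delta)$ and the denominator has imaginary part at least $1/N$. If $\lambda_l\neq\lambda$, the denominator has modulus at least $c\delta$. As $1/\delta\le N\delta$, we obtain $|XQ/Q|\le CN\delta$. So $|Q|$ varies by a bounded factor on the segment.

Write $D^nG=P_n/Q^{n+1}$ with $P_n$ a polynomial. On the segment, $P_n$ is a combination of a fixed finite set of exponentials $e^{i(j-\lambda k)t}$. Lemma 3.1(iii) and the first bound give $|XP_n|\le C\ell^{-1}\delta^2\rho^{-n}|Q|^{n+1}$ at $t=0$. The quotient rule completes the proof. ∎

This leads to the second main result. Define
$$
p_m=\frac{4m-1}{3m+2},\qquad\text{so that}\qquad p_1=\tfrac35,\quad p_2=\tfrac78,\quad p_3=1,\quad p_m\uparrow\tfrac43 .
$$

**Theorem 5.3.** *Let $m\ge1$. A stable rational kernel of index at most $m$ belongs to $\ell_p$ whenever $p\ge1$ and $p>p_m$. In particular, for admissible kernels of index at most two, stability is equivalent to absolute summability.*

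*Proof.* We may assume $p<2$ and, by Theorem 4.4 and Lemma 4.2, also (4.3). Let $U$ be the restriction of $D^2G$ to $|z|=|w|=r=e^{-1/N}$. Its Fourier coefficients are $j^2r^{j+k}K_{jk}$.

For a function $h$ on the torus, let $\|h\|_*$ be the $\ell_p$ norm of its Fourier coefficients over $0\le j,k\le2N$. It suffices to prove that, for some $\epsilon>0$,
$$
\|U\|_*\le CN^{2-\epsilon}. \tag{5.1}
$$
Indeed, the entries of $K$ with $N\le j<2N$ and $k\le j$ then have $\ell_p$ norm $O(N^{-\epsilon})$. One sums over dyadic $N$ and uses symmetry.

Take a smooth partition of unity on the torus with three kinds of terms $\chi$.

*One term, independent of $N$, vanishing near the zeros of $Q$.* All derivatives of $\chi U$ are bounded uniformly in $N$, so $\|\chi U\|_*\le C$.

*For each zero, one term supported where $|(\xi,\eta)|\le C\delta$, with $\delta=N^{-1/2}$.* There (4.4) gives $|D^nG|\le C\delta^2N^n$. By Lemma 3.1(i), on each slice $\eta=\text{const}$,
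$$
\int|D^2G|^2d\xi\le C\sup|D^2G|\,\sup|DG|. \tag{5.2}
$$
Hence $\|\chi U\|_{L^2}^2\le C\delta^5N^3=CN^{1/2}$. The Cauchy–Schwarz inequality gives $\|\chi U\|_*\le CN^{5/4}$.

*For each zero, $O(\log N)$ terms supported in cells of dyadic sizes $\delta$, with $|\nabla\chi|\le C/\delta$.* A slice of a cell consists of at most two intervals. Apply (5.2) to $G$ and to the rational function $XG$. Lemma 5.2 gives
$$
\|\chi U\|_{L^2}+(N\delta)^{-1}\|X(\chi U)\|_{L^2}\le C\delta^{5/2}\rho^{-3/2}.
$$
By Parseval's identity, this bounds the $\ell_2$ norm of the Fourier coefficients of $\chi U$ multiplied by the weights
$$
\omega_{jk}=1+\frac{|j-\lambda k|}{N\delta}.
$$
Let $1/s=1/p-1/2$, so that $s\ge2$. Since $N\delta\ge1$, we have $\sum_{0\le j,k\le2N}\omega_{jk}^{-s}\le CN^2\delta$. Hölder's inequality gives
$$
\|\chi U\|_*\le C(N^2\delta)^{\frac1p-\frac12}\delta^{\frac52}\rho^{-\frac32}
=CN^{\frac2p-1}\delta^{2+\frac1p}\rho^{-\frac32}
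\le CN^{\frac2p+\frac12-\frac{2+1/p}{2m}}.
$$
The last step uses $\delta\le\rho^{1/(2m)}$, $\rho\ge1/N$ and $2+1/p\le3m$. The final exponent equals
$$
2-\frac1{2m}\Big(3m+2-\frac{4m-1}{p}\Big),
$$
which is less than $2$ because $p>p_m$. Summing over the partition proves (5.1). ∎

## 6. A class of kernels built from Butterworth filters

Fix $m\ge1$. By the Fejér–Riesz theorem, there is a real polynomial $A$ without zeros in $\overline{\mathbb D}$ such that $A(1)=2^m$ and
$$
|A(z)|^2=|1+z|^{2m}+|1-z|^{2m},\qquad z\in\mathbb T .
$$
Then $f(z)=(1+z)^m/A(z)$ is the half-band Butterworth filter of order $m$. It maps $\mathbb D$ into $\mathbb D$. Define the *low-pass kernel* $K^{\rm LP}$ by
$$
G^{\rm LP}(z,w)=\frac{(1-z)^{m+1}(1-w)^{m+1}}{1-f(z)f(w)}. \tag{6.1}
$$

Next we apply the classical low-pass to band-pass substitution [8]. Put
$$
\tau(z)=\frac{1-2z}{2-z},\qquad B(z)=z\tau(z),
$$
and define the *band-pass kernel* $K^{\rm BP}$ by
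$$
G^{\rm BP}(z,w)=G^{\rm LP}(B(z),B(w)). \tag{6.2}
$$
The map $\tau$ is an automorphism of $\mathbb D$ with $\tau\circ\tau=\mathrm{id}$. So $B$ is a Blaschke product and $B\circ\tau=B$. The function $1-B(z)=2(1-z+z^2)/(2-z)$ has simple zeros at $e^{\pm i\pi/3}$.

Both generating functions have the form $\sum_{n\ge0}h_n(z)h_n(w)$, where $h_n$ is $(1-z)^{m+1}f^n$ or its composition with $B$. The $h_n$ have real coefficients, so both matrices are kernels.

**Lemma 6.1.** *The kernels $K^{\rm LP}$ and $K^{\rm BP}$ are stable and have index at most $m$. Moreover $v^{\rm BP}=v^{\rm LP}\circ B$ and*
$$
v^{\rm LP}(z)\asymp\frac{|1-z|^{2m+2}}{|1-z|^{2m}+1-|z|},\qquad z\in\mathbb D. \tag{6.3}
$$

*Proof.* On $\mathbb T$ one has $1-|f|^2\asymp|1-z|^{2m}$, and both sides are Lipschitz on $\overline{\mathbb D}$. The Schwarz–Pick lemma gives $1-|f(z)|^2\ge c(1-|z|)$. Together these facts yield $1-|f(z)|^2\asymp|1-z|^{2m}+1-|z|$, which is (6.3).

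In particular $v^{\rm LP}(z)\le C|1-z|^2$. So both variances extend continuously to $\overline{\mathbb D}$, and Theorem 4.4 gives stability.

The denominator of $G^{\rm LP}$ divides $A(z)A(w)-(1+z)^m(1+w)^m$, which equals $|1-z|^{2m}$ for $z\in\mathbb T$ and $w=\bar z$. For $G^{\rm BP}$, the corresponding expression is $|1-B(z)|^{2m}$ times a power of $|2-z|^2$. This bounds the indices. ∎

**Proposition 6.2.** *For $K^{\rm LP}$, the exponent $1/(2m)$ in (4.5) cannot be increased.*

*Proof.* Suppose (4.5) holds with exponent $\gamma\in(0,1)$. Summing over dyadic blocks gives
$$
|\hat g(z)-\hat g(z')|\le\sum_j|g_j|\min\{2,j|z-z'|\}\le C|z-z'|^\gamma\|g\|_{\mathcal H}.
$$
By (2.1), $\sqrt{v}$ is Hölder continuous with exponent $\gamma$. Take $z=e^{i\delta}$ and $z'=(1-L\delta^{2m})z$, with $L$ a large constant. For small $\delta$, (6.3) gives $\sqrt{v(z)}-\sqrt{v(z')}\ge c\delta$. Hence $2m\gamma\le1$. ∎

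**Remark 6.3.** Replace $m+1$ by $m$ in (6.1). The variance stays bounded, so the kernel has finite trace. But the two limits in (4.1) at $\zeta=1$ are now $0$ and $4^m$, and the kernel is unstable. Thus boundedness cannot replace continuity in Theorem 4.4.

## 7. Absolute summability is only sufficient even for rational kernels

Every transfer function in the RKHS of $K^{\rm BP}$ is invariant under $\tau$. The phase of $\tau$ is curved at $e^{i\pi/3}$, and this spreads the kernel over many entries. The next lemma measures the spreading.

For small $\delta>0$, let $I=[\pi/3+\delta,\pi/3+2\delta]$. For $j,k\ge0$ put
$$
S_{jk}(r)=\int_I\bar z^{\,j}\,D(\tau^k)(z)\,d\theta,\qquad z=re^{i\theta}.
$$

**Lemma 7.1.** *For all sufficiently small positive $\delta$ and $1-r$,*
$$
|S_{jk}|\le Ck\delta,\qquad \sup_{j,k}|S_{jk}|\le C(1-r)^{-1/2},\qquad \sum_{j,k}|S_{jk}|^2\le C\delta(1-r)^{-3}.
$$

*Proof.* One has $D(\tau^k)=k(z\tau'/\tau)\tau^k$, and $z\tau'/\tau$ is smooth near $\mathbb T$. This gives the first bound. The identity
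$$
1-|\tau(z)|^2=\frac{3(1-r^2)}{|2-z|^2}
$$
shows that $|\tau|^k\le e^{-k(1-r)/6}$ and that $|\tau|$ is monotone in $\theta$ on $I$. Bessel's inequality gives $\sum_j|S_{jk}|^2\le C\delta k^2e^{-k(1-r)/3}$. Summing over $k$ proves the third bound.

For the second we use van der Corput's lemma [14, Ch. VIII, §1.2]: if $\Phi$ is real and smooth with $|\Phi''|\ge k>0$ on $I$, then
$$
\Big|\int_Iae^{i\Phi}\,d\theta\Big|\le Ck^{-1/2}\Big(\sup_I|a|+\int_I|a'|\,d\theta\Big).
$$
On $\mathbb T$ one has $\partial_\theta\arg\tau=3/(5-4\cos\theta)$, so $\partial_\theta^2\arg\tau=-2/\sqrt3$ at $\theta=\pi/3$. By continuity, $\Phi=-j\theta+k\arg\tau(re^{i\theta})$ satisfies $|\Phi''|\ge k$ on $I$. The amplitude $a=kr^j(z\tau'/\tau)|\tau|^k$ has supremum and total variation at most $Cke^{-k(1-r)/6}$. Hence $|S_{jk}|\le Ck^{1/2}e^{-k(1-r)/6}\le C(1-r)^{-1/2}$. ∎

The third main result shows that Theorem 5.3 is exact.

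**Theorem 7.2.** *Let $m\ge3$. The stable rational kernel $K^{\rm BP}$ does not belong to $\ell_{p_m}$. Neither does any other kernel whose RKHS consists of the same sequences.*

*Proof.* Let $\tilde K$ be any kernel with this RKHS. Let $\tilde F$ be its feature map and $\tilde v=\|\tilde F\|^2$. By the closed graph theorem the two Hilbert norms are equivalent, so $\tilde v\asymp v^{\rm BP}$ on $\mathbb D$.

Since $G^{\rm BP}(\tau(z),w)=G^{\rm BP}(z,w)$, we have $F^{\rm BP}\circ\tau=F^{\rm BP}$. Thus $\hat g\circ\tau=\hat g$ for every $g$ in the space, and so $\tilde F\circ\tau=\tilde F$. Consequently
$$
\tilde v(z)=[\tilde F(\bar z),\tilde F(\tau(z))]=\sum_{j,k}\tilde K_{jk}\,\bar z^{\,j}\tau(z)^k. \tag{7.1}
$$
The entries of a stable kernel are bounded, so this series can be differentiated and integrated termwise on compact subsets of $\mathbb D$.

Fix $t\ge1$ and let $r_t=1-t\delta^{2m}$. Recall that $1-|B(z)|\asymp1-|z|$. For $\theta\in I$ and $\delta$ small, (6.3) gives
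$$
\tilde v(r_te^{i\theta})\asymp\frac{\delta^2}{1+t},
$$
with constants independent of $t$. We can therefore fix $L$ so large that, for all small $\delta$,
$$
\int_I\big(\tilde v(r_1e^{i\theta})-\tilde v(r_Le^{i\theta})\big)\,d\theta\ge c\delta^3 .
$$
Since $\tilde v$ is real, $r\partial_r\tilde v=2\operatorname{Re}D\tilde v$. By (7.1), the last inequality becomes
$$
\sum_{j,k}\tilde K_{jk}W^{\delta}_{jk}\ge c,\qquad W^\delta_{jk}:=2\delta^{-3}\operatorname{Re}\int_{r_L}^{r_1}S_{jk}(r)\,\frac{dr}r. \tag{7.2}
$$

Let $s\in(2,\infty]$ be the exponent conjugate to $p_m$, so that $1/s=(m-3)/(4m-1)$. Interpolating between the last two bounds of Lemma 7.1 gives
$$
\|S(r)\|_{\ell_s}\le C\delta^{1/s}(1-r)^{-1/2-2/s}.
$$
In (7.2) we have $1-r\ge\delta^{2m}$, and the interval of integration has length at most $L\delta^{2m}$. Hence
$$
\|W^\delta\|_{\ell_s}\le C\delta^{\,m-3-(4m-1)/s}=C .
$$
The first bound of Lemma 7.1 gives $|W^\delta_{jk}|\le Ck\delta^{2m-2}$, so each entry tends to $0$ with $\delta$.

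If $\tilde K$ belonged to $\ell_{p_m}$, we could approximate it in that norm by finitely supported matrices. The sum in (7.2) would then tend to $0$, a contradiction. ∎

By Theorems 5.3 and 7.2, the index of $K^{\rm BP}$ is exactly $m$ for $m\geq3$. When $m=3$ one has $p_3=1$ and $A(z)=6+2z^2$, which gives a closed form.

**Counterexample 7.3.** *Let*
$$
f(z)=\frac{(1+z)^3}{6+2z^2},\qquad B(z)=\frac{z(1-2z)}{2-z}.
$$
*The Taylor coefficients of*
$$
\frac{(1-B(z))^4\,(1-B(w))^4}{1-f(B(z))\,f(B(w))}
$$
*form a stable kernel that is not absolutely summable. No equivalent Hilbert norm on its RKHS has an absolutely summable kernel. Its index, three, is the smallest possible for a rational counterexample.*

## 8. Conclusions

The gap between stability and absolute summability found in [2] does not depend on assembling infinitely many blocks. It is already produced by cascading one band-pass Butterworth filter with itself.

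Within the rational class the size of the gap is now known. For $p\ge1$ and $m\ge1$, every stable kernel of index at most $m$ lies in $\ell_p$ if and only if
$$
p>\frac{4m-1}{3m+2}.
$$
Each stable rational kernel therefore lies in some $\ell_p$ with $p<4/3$, but no such $p$ serves for all of them. Although absolute summability fails as an exact test, rational kernels have a simple one: the variance must be continuous on the closed disk, and this reduces to the finitely many limits in (4.1).
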